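# Estimating the dynamics of quantum spin glasses in fully polynomial classical time

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer estimates an observable by evolving a state, measuring it, and averaging over many runs. We show that for disordered systems evolved for constant time, a classical computer can take its place. Given a Hamiltonian with $M$ independent random couplings and a product initial state, we estimate any few-body correlator of that particular instance to root mean squared error $\varepsilon$ in time $M\cdot\mathrm{poly}(1/\varepsilon)$. Centered couplings need only be square summable at each site, so the result covers the quantum Sherrington–Kirkpatrick model, the Sachdev–Ye–Kitaev model and power-law spin glasses. For the quantum approximate optimization algorithm at any constant depth, we obtain time $O(M/\varepsilon^2)$, which is within a constant factor of the number of gates used to sample from the circuit itself.

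## 1 Introduction

The usual reason that short quantum evolutions are easy to simulate is locality: each spin influences only a few others. In a mean-field spin glass this reason is absent. Each of $n$ spins is coupled to every other with strength about $n^{-1/2}$, so the total strength at a spin diverges, and the light cone of one circuit layer is the whole system. The real-time dynamics of the Sachdev–Ye–Kitaev (SYK) model has accordingly been proposed as an application of quantum computers [Dalzell et al., 2023].

However, these couplings are scaled just like the weights of a wide random neural network. Wu et al. [2026] recently estimated the expected output of a given such network by truncating a sum over connected diagrams. They bound the error by pairing up the random weights, treat repeated indices exactly, and save time by factorizing acyclic diagrams. We pose the analogous estimation problem for quantum dynamics.

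The problem we settle is whether constant-time dynamics of a *given* instance can be estimated to inverse-polynomial accuracy in classical polynomial time. This is known for bounded-degree interactions [Wild and Alhambra, 2023]. For all-to-all Gaussian couplings, the best polynomial-time guarantee we know of is for constant accuracy [Lutz et al., 2026]. The difference matters because the features that distinguish instances, such as the correlation between two spins, are typically of inverse-polynomial size.

Our main result is an algorithm whose runtime is linear in the size of the Hamiltonian and polynomial in $1/\varepsilon$, for every constant evolution time. It allows qubits or fermions, arbitrary time dependence, arbitrary patterns of variances, and out-of-time-order correlators. For the quantum approximate optimization algorithm (QAOA) of Farhi et al. [2014], we reduce the exponent of $1/\varepsilon$ to 2 at every constant depth.

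We proceed as follows.

- Section 2 defines the models, the estimation problem and the quantum baseline.
- Sections 3 and 4 introduce the expansion and outline the algorithms.
- Section 5 states the theorems.
- Sections 6 and 7 discuss consequences, limitations and earlier work.

Precise algorithms and complete proofs are in the technical supplement, Appendix S.

## 2 Problem statement

### 2.1 Model definition

There are $n$ sites, which are either all qubits or all fermionic modes. A *product state* is a tensor product of single-site states, which for fermions must be diagonal in the occupation basis.

**Definition 2.1.** A *$(q,\Lambda)$-random Hamiltonian* with $M\ge1$ terms has the form
$$H(t)=\sum_{a\in\mathcal A}g_a\,h_a(t),\qquad |\mathcal A|=M.$$
Each term $a$ acts on a fixed nonempty set of at most $q$ sites, and we write $v\in a$ for these sites. The operator $h_a(t)$ is Hermitian, piecewise continuous in $t$, of norm at most 1, and even in the fermionic case. The couplings $g_a$ are independent real random variables, and there are weights $w_a\geq 0$ such that
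$$|\mathbb E g_a|\le w_a,\qquad \mathbb E|g_a|^j\le w_a\sqrt{j!}\quad(j\ge2),\qquad \sum_{a\ni v}w_a\le\Lambda\quad\text{for every site }v.$$

If $g_a\sim\mathcal N(0,\sigma_a^2)$ with $\sigma_a\le1$, we can take $w_a=\sigma_a^2$. If $|g_a|\le1$, we can take $w_a=\max(|\mathbb Eg_a|,\mathbb Eg_a^2)$. Up to a constant rescaling of time, the definition therefore covers:

- the Sherrington–Kirkpatrick (SK) model and its $q$-spin and Heisenberg versions, with bounded fields and any bounded annealing schedule;
- the SYK model, with the Majorana operators paired into modes;
- spin glasses on $\mathbb Z^d$ whose centered couplings have standard deviation $\mathrm{dist}^{-\alpha}$, for any $\alpha>d/2$;
- models on sparse Erdős–Rényi hypergraphs;
- deterministic Hamiltonians whose couplings have bounded absolute sum at each site.

### 2.2 Central estimation problem

Let $U(t)$ solve $\mathrm iU'=H(t)U$ with $U(0)=I$, and write $O(t)=U(t)^\dagger OU(t)$. We are given a product state $\rho$, a set $R$ of $k\ge1$ sites called *roots*, operators $O_1,\dots,O_r$ on $R$ of norm at most 1, and times $\tau_1,\dots,\tau_r\in[0,T]$ in any order. These data and the $h_a$ are arbitrary but do not depend on $g$. Given the realized couplings $g$, the problem is to estimate
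$$F(g)=\operatorname{Tr}\big[\rho\,O_1(\tau_1)\cdots O_r(\tau_r)\big].\tag{1}$$

We measure mean squared error over $g$ and the randomness of the algorithm. Runtime counts arithmetic operations, with unit cost for evaluating one $h_a(t)$ or drawing one uniform random number.

### 2.3 Quantum sampling baseline

Suppose that the sites are qubits and the $h_a$ are constant and diagonal. A *QAOA circuit of depth $p$* is
$$U=V_1e^{-\mathrm i\gamma_1H}\cdots V_pe^{-\mathrm i\gamma_pH},\qquad|\gamma_l|\le T,\tag{2}$$
where each $V_l$ is any tensor product of single-qubit unitaries, and $V_l$ and $\gamma_l$ do not depend on $g$. Implemented term by term, one run uses $\Theta(M)$ gates. Estimating $\operatorname{Tr}[\rho U^\dagger OU]$ from $\lceil\varepsilon^{-2}\rceil$ runs therefore uses $\Theta(M/\varepsilon^2)$ gates.

## 3 Mathematical preliminaries

### 3.1 Monomials

Each site $v$ carries operators $b_v^0=I,b_v^1,b_v^2,b_v^3$ that multiply like the Pauli matrices. We call the superscripts *letters* and add them in the Klein four-group $\mathbb K$, so that $b_v^\alpha b_v^\beta$ is a phase times $b_v^{\alpha+\beta}$.

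For fermions, $b_v^1$ and $b_v^2$ are the two Majorana operators of the mode, and the letters 1 and 2 are *odd*. All other letters, and all qubit letters, are *even*. Operators at different sites anticommute if both letters are odd, and commute otherwise.

A *monomial* is a product of these operators over distinct sites. An operator of norm at most 1 has coefficients of modulus at most 1 in the monomial basis. For distinct sites,
$$\operatorname{Tr}\big[\rho\,b_{v_1}^{\beta_1}\cdots b_{v_j}^{\beta_j}\big]=\rho_{v_1}(\beta_1)\cdots\rho_{v_j}(\beta_j),\tag{3}$$
where $\rho_v(\beta)=\operatorname{Tr}[\rho b_v^\beta]$ has modulus at most 1 and vanishes for odd $\beta$.

### 3.2 Connected sequences

Expanding (1) in nested commutators produces sums over sequences $\mathbf a=(a_1,\dots,a_m)$ of terms, weighted by $g_{\mathbf a}=\prod_jg_{a_j}$. We call the index $j$ an *insertion*. The sequence is *connected* if every $a_j$ contains a root or shares a site with an earlier term. The nested commutators vanish on all other sequences. A set of terms is connected if it has a connected ordering.

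### 3.3 Sizes of sums with repeated couplings

In the SK model, the sum of $|g_{\mathbf a}|$ over connected sequences grows like $n^{m/2}$. In a mean square, by contrast, each coupling must occur at least twice, and the resulting factor $1/n$ pays for the choice of a new site.

A neural network has fresh weights in every layer, whereas our couplings act at all times. The evolved state thus depends on the very couplings we want to pair. Unitarity resolves this: derivatives of the evolution with respect to the couplings are bounded, so a coupling that occurs only once still costs a constant times $w_a$ (Proposition S.2).

## 4 Methods

### 4.1 Basic algorithm

We divide time into a constant number of short windows and propagate each observable through them, truncating the commutator series in each window. Each cutoff is chosen large enough to compensate for the growth allowed by the previous ones. The result is a polynomial in $g$ of degree $K=O(\log(1/\varepsilon))$. Evaluating it directly takes time $M^{O(K)}$, which is only quasi-polynomial.

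### 4.2 Factorized algorithm

A sum over a tree-shaped diagram can be computed from the leaves inward at cost $O(M)$ per insertion. Our diagrams have cycles, caused by repeated sites, and there can be $K^{\Theta(K)}$ patterns of repetition. We make two adjustments.

1. **Cutting cycles.** Each insertion is attached to just one earlier site. All other coincidences are enforced only in expectation, by random phases and determinants. What remains is a sum over forests, and the pairing bound controls its variance.
2. **Coarse labels for repeated sites.** We do not specify which earlier insertion last used a site. We record only the smallest dyadic interval of positions that contains both uses. After discarding negligible terms, only $e^{O(K)}$ labellings remain.

### 4.3 Multilevel algorithm

For circuits of constant depth, the commutator series converges in mean square faster than any geometric series. The cost of order $m$ grows only geometrically. We can therefore use many repetitions at low orders and few at high orders, for a total cost of $O(M/\varepsilon^2)$.

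## 5 Theoretical results

**Theorem 5.1.** Fix $q,\Lambda,k,r$ and $T$. There are a constant $C$ and a randomized classical algorithm with the following property. For every $(q,\Lambda)$-random Hamiltonian with $M$ terms, every correlator (1) and every $0<\varepsilon\le\frac12$, the algorithm runs in time $O(M\varepsilon^{-C})$ and returns $\widehat F$ with
$$\mathbb E\,\big|\widehat F-F(g)\big|^2\le\varepsilon^2 .$$

**Theorem 5.2.** Fix $q,\Lambda,k,T$ and $p$. Let $U$ be a QAOA circuit (2) for a $(q,\Lambda)$-random Hamiltonian with $M$ terms, let $\rho$ be a product state, and let $O$ act on $k$ sites with norm at most 1. For every $0<\varepsilon\le\frac12$, a randomized classical algorithm estimates $\operatorname{Tr}[\rho U^\dagger OU]$ with mean squared error at most $\varepsilon^2$ in time $O(M/\varepsilon^2)$.

Theorem 5.1 uses the factorized algorithm, and Theorem 5.2 the multilevel algorithm. Neither algorithm needs to know the law of the couplings beyond $\Lambda$. Running them with tolerance $\varepsilon\sqrt\delta$ gives error at most $\varepsilon$ with probability at least $1-\delta$.

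In particular, constant-time quantum annealing on the SK model takes classical time $n^2\,\mathrm{poly}(1/\varepsilon)$ per local observable, quartic SYK dynamics takes $n^4\,\mathrm{poly}(1/\varepsilon)$, and constant-depth QAOA on the SK model takes $O(n^2/\varepsilon^2)$.

## 6 Discussion

### 6.1 Consequences for quantum advantage

On typical instances of these models, estimating few-body correlators from product states at constant time offers no superpolynomial quantum speedup. Likewise, the two-point correlation matrix of a constant-depth QAOA state with fixed angles can be computed classically to any inverse-polynomial accuracy. This matrix is the quantum input to the relax-and-round method of Dupont and Sundar [2024].

The average over couplings cannot be removed unless $\mathsf{BPP}=\mathsf{BQP}$. Take $N$ copies of each term of a bounded-degree Hamiltonian, with independent couplings $\pm N^{-1/2}$. When all the signs agree, time is sped up by a factor of $\sqrt N$, which is enough to run a polynomial-size quantum circuit.

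### 6.2 Open problems

Our constants are large. The proof gives $C=\exp(T^{2+o(1)})$ in Theorem 5.1, and a prefactor that is a tower of height $O(p)$ in Theorem 5.2. We do not know whether the exponent 2 can be reached in continuous time, or whether the algorithms can be made deterministic. The results also say nothing about sampling all $n$ sites at once.

## 7 Related work

### 7.1 Estimation for random networks

From Wu et al. [2026] we take the framing: estimate a fixed instance, measure the mean squared error over the weights, and compare with sampling. Like us, they use connected diagrams, pair weights, and factorize over trees. Their diagrams have bounded size and involve commuting variables. Ours have logarithmic size and involve noncommuting operators.

### 7.2 Classical simulation of dynamics

The closest work is that of Lutz et al. [2026, Theorem 4]. They combine a cluster expansion with analytic continuation to reach any constant time for all-to-all Hamiltonians, including those with Gaussian couplings. They obtain constant accuracy in polynomial time and logarithmic space. Our basic algorithm is a counterpart of their truncation for general couplings and time dependence. The main advance is the factorized algorithm, which makes the dependence on $1/\varepsilon$ polynomial.

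Wild and Alhambra [2023] obtain polynomial dependence on $1/\varepsilon$ at bounded degree. Sampling from cluster expansions has been used for weakly interacting fermions [Chen et al., 2025] and for decaying long-range interactions [Sánchez-Segovia and Alhambra, 2026]; see also arXiv:2612.26973 on long-range dynamics. Sampling terms by their absolute size would not suffice here, since our sums are small only through cancellation. Angrisani et al. [2024] treat circuits whose layers are independently randomized.

### 7.3 SYK and QAOA

For *thermal* SYK expectations, Zlokapa [2026] gave a quasi-polynomial algorithm at high temperature based on Wick pairs, and Schmidhuber and Zlokapa [2026] reached polynomial time at every constant temperature. Zlokapa and Kiani [2026] point to real-time quantities as remaining candidates for quantum advantage. Swingle [2026] develops and numerically tests a single-instance SYK expansion that extends to short real times.

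For QAOA on dense graphs, closed formulas are known at depth one [Ozaeta et al., 2022]. The linear-time method of Zhuang et al. [2021] excludes complete graphs. Farhi et al. [2022] compute the limiting SK energy at any constant depth, and Boulebnane et al. [2025] treat the instance-averaged energy for short annealing times. These last two quantities do not depend on the instance.

### 7.4 Algorithmic tools

Enforcing distinctness with random determinants is the extensor coding of Brand et al. [2018], a relative of color coding [Alon et al., 1995]. Hopkins and Steurer [2017] used color coding to evaluate diagram sums of logarithmic size in random inputs. Random phases were used to enforce coincidences by Kane et al. [2012]. Our allocation of repetitions is multilevel Monte Carlo [Giles, 2008]. Iterating a short-time expansion by means of unitarity is standard in the theory of mean-field limits [Spohn, 1980].

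## 8 Conclusion

Cancellation between independent couplings can play the role that locality plays on a lattice. It gives a fully polynomial classical estimator for constant-time dynamics, and for constant-depth QAOA it gives an estimator that matches quantum sampling up to a constant factor.

---

# S Technical supplement

## S.1 Introduction

Section S.2 proves the mean square bound used throughout. Section S.3 analyzes the truncation, and Section S.4 gives the forest summation routine. Sections S.5 and S.6 prove Theorems 5.1 and 5.2.

We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letter $C$ denotes a constant that depends only on the fixed parameters and may change from line to line. We assume $T,\Lambda\ge1$ and make three reductions.

- Each $O_i$ is a monomial on $R$. The general case follows by expanding and dividing $\varepsilon$ by $4^{rk}$.
- Each term has exactly $q$ sites, listed in a fixed order. Smaller terms can be padded with private dummy sites without changing $\Lambda$.
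- There are at most $qM+k$ sites, since unused sites can be discarded.

## S.2 Growth of connected sums

For a set $S$ of terms, let $w(S)=\prod_{a\in S}w_a$, let $\deg(v)$ be the number of terms of $S$ containing $v$, and let
$$\Gamma(S)=\sum_v\deg(v)\ln\deg(v).$$
Sums and products involving degrees range over sites of positive degree. The constants in this section do not depend on $T$.

**Lemma S.1 (Connected sets).** For $u\ge1$,
$$\sum_{S\text{ connected},\ |S|=u}w(S)\,e^{\Gamma(S)/q}\le C^u.$$

*Proof.* Fix a connected ordering of each $S$. Call a site of $a\in S$ *old* if it is a root or lies in an earlier term. Choose as the parent of $a$ an old site of largest degree, and let $c_v$ be the number of terms with parent $v$.

Each site $v$ is old in at least $\deg(v)-1$ of its terms. Using $d^c\le c!\,e^d$,
$$\sum_v(\deg(v)-1)\ln\deg(v)\le q\sum_vc_v\ln\deg(v)\le q\sum_v\big(\ln c_v!+\deg(v)\big).$$
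Since $\sum_v\ln\deg(v)\le\sum_v\deg(v)=qu$, we get $e^{\Gamma(S)/q}\le e^{(q+1)u}\prod_vc_v!$.

Now list $S$ using a queue of sites that initially holds the roots. To process a site $v$, append the $c_v$ terms with parent $v$ to the list in any order, and add their unseen sites to the queue. Every term is eventually listed, by induction along the connected ordering. Record the numbers $c_v$ in the order of processing, padded with zeros to length $k+qu$.

Each $S$ yields $\prod_vc_v!$ different lists, and a list determines $S$. There are at most $2^{k+(q+1)u}$ records. For a fixed record, each listed term must contain a site determined by the preceding terms, so the lists have total weight at most $\Lambda^u$. Hence
$$\sum_Sw(S)\prod_vc_v!\le2^{k+(q+1)u}\Lambda^u.\qquad\square$$

For a family $\mathcal S$ of connected sequences of length $m\ge1$, define its *mass*
$$\nu(\mathcal S)=\frac1{(2m)!}\sum_{\mathbf a,\mathbf a'\in\mathcal S}w(\mathbf a\cup\mathbf a'),$$
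where $\mathbf a\cup\mathbf a'$ is the set of terms that occur in either sequence. This set is connected and has at most $2m$ elements. By Lemma S.1,
$$\nu(\mathcal S)\le\frac{(2m)^{2m}}{(2m)!}\sum_{u\le2m}C^u\le C^m.\tag{4}$$

For a set $J$ of terms, write $\partial_J=\prod_{a\in J}\partial/\partial g_a$.

**Proposition S.2 (Pairing bound).** Let $\Psi_{\mathbf a}$ be smooth functions of $g$ with $|\Psi_{\mathbf a}|\le1$ and $|\partial_J\Psi_{\mathbf a}|\le\lambda^{|J|}$ everywhere, for every nonempty set $J$. Then
$$\Big\|\sum_{\mathbf a\in\mathcal S}g_{\mathbf a}\Psi_{\mathbf a}\Big\|_2\le C^m(1+\lambda)^m\,m!\;\nu(\mathcal S)^{1/4}.$$

*Proof.* Fix $\mathbf a,\mathbf a'$, put $S=\mathbf a\cup\mathbf a'$, and let $\mu_a$ be the total multiplicity of $a$ in the two sequences. Let $S_1$ be the set of terms with $\mu_a=1$. By the product rule, $\Psi=\Psi_{\mathbf a}\overline{\Psi_{\mathbf a'}}$ satisfies $|\partial_J\Psi|\le(2\lambda)^{|J|}$.

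Applying $f(x)=f(0)+x\int_0^1f'(tx)\,dt$ in each variable of $S_1$ gives
$$\Psi=\sum_{J\subseteq S_1}\Psi_J\prod_{a\in J}g_a,$$
where $|\Psi_J|\le(2\lambda)^{|J|}$ and $\Psi_J$ does not depend on the couplings in $S_1\setminus J$. By independence,
$$\big|\mathbb E\,g_{\mathbf a}g_{\mathbf a'}\Psi\big|\le\prod_{a\in S_1}\big(|\mathbb Eg_a|+2\lambda\,\mathbb Eg_a^2\big)\prod_{a\in S\setminus S_1}\mathbb E|g_a|^{\mu_a}\le(1+3\lambda)^{2m}\,w(S)\prod_{a\in S}\sqrt{\mu_a!}.$$

For a fixed $S$ there are at most $4^m$ vectors of multiplicities, and each arises from at most $(2m)!/\prod_a\mu_a!$ pairs of sequences. Lemma S.1 therefore gives
$$\sum_{\mathbf a,\mathbf a'}w(S)\prod_a\mu_a!\le C^m(2m)!.$$
By Cauchy–Schwarz, the mean square is at most $(1+3\lambda)^{2m}C^m(2m)!\,\nu(\mathcal S)^{1/2}$. Finally, $(2m)!\le4^m(m!)^2$. $\square$

## S.3 Error analysis for the basic algorithm

Divide each interval $[0,\tau_i]$ into $W$ equal windows. Number the $B=rW$ windows by taking those of $O_1$ from latest to earliest, then those of $O_2$, and so on.

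A *profile* is a vector $\mathbf m=(m_1,\dots,m_B)$ of nonnegative integers, with sum $m$. Let $\Omega_{\mathbf m}$ be the set of time vectors $\mathbf t$ that consist of $m_1$ decreasing times in window 1, then $m_2$ decreasing times in window 2, and so on. Then
$$\operatorname{vol}\Omega_{\mathbf m}\le\frac{(T/W)^m}{\prod_lm_l!},\qquad\sum_{|\mathbf m|=m}\operatorname{vol}\Omega_{\mathbf m}\le\frac{(rT)^m}{m!}.\tag{5}$$

Given $\mathbf a\in\mathcal A^m$, obtain $A_i$ from $O_i$ by applying the maps $A\mapsto\mathrm i[h_{a_j}(t_j),A]$, in increasing order of $j$, for the insertions in the windows of $O_i$. For cutoffs $K_1,\dots,K_B\ge1$, put
$$\Psi_{\mathbf a}(\mathbf t)=\operatorname{Tr}[\rho A_1\cdots A_r],\qquad\widetilde F=\sum_{\mathbf m:\ m_l<K_l\ \forall l}\ \int_{\Omega_{\mathbf m}}\ \sum_{\mathbf a\text{ connected}}g_{\mathbf a}\Psi_{\mathbf a}(\mathbf t)\,d\mathbf t.$$
Note that $\Psi_{\mathbf a}(\mathbf t)$ does not depend on $g$ and has modulus at most $2^m$.

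**Proposition S.3 (Truncation).** There are a constant $W$ and cutoffs with $K:=\sum_lK_l\le C\log(1/\varepsilon)$ such that $\|F-\widetilde F\|_2\le\varepsilon/4$.

*Proof.* Write $\Phi_t(A)=U(t)^\dagger AU(t)$. For $s\le t$,
$$\Phi_t(A)=\Phi_s(A)+\int_s^t\Phi_u\big(\mathrm i[H(u),A]\big)\,du.$$
Treat the windows in order. In window $l$, iterate this identity $K_l$ times, with $s$ the start of the window. Set aside the term with $K_l$ commutators, and pass the others to the next window. Since $\Phi_0$ is the identity, the terms that survive every window sum to $\widetilde F$.

A term set aside in window $l$ has profile $(m_1,\dots,m_{l-1},K_l,0,\dots,0)$. Its integrand is a sum over connected sequences of $g_{\mathbf a}$ times
$$\operatorname{Tr}\big[\rho\,A_1\cdots A_{i-1}\,\Phi_{t_m}(A_i)\,O_{i+1}(\tau_{i+1})\cdots O_r(\tau_r)\big].$$
This trace depends on $g$ only through at most $2r$ propagators. By Duhamel's formula, $\partial_JU(t)$ is a sum of $|J|!$ integrals of contractions over simplices of volume $t^{|J|}/|J|!$. Hence $\|\partial_JU(t)\|\le T^{|J|}$ for all real $g$.

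After division by $2^m$, the trace therefore satisfies the hypothesis of Proposition S.2 with $\lambda=2rT$. By (4), the integrand has norm at most $C_0^m\,m!$, where $C_0=O(T)$ does not depend on $W$.

Take $W=\lceil4C_0T\rceil$ and let $m'=m-K_l$. By (5) and $\binom m{m'}\le2^m$, the term set aside has norm at most
$$4^{-m}\frac{m!}{m_1!\cdots m_{l-1}!\,K_l!}\le2^{-K_l-m'}\frac{m'!}{m_1!\cdots m_{l-1}!}.$$
Let $K_{<l}=K_1+\dots+K_{l-1}$. Since $m'\le K_{<l}$, summing over $m_1,\dots,m_{l-1}$ gives at most $2^{1-K_l}B^{K_{<l}}$. Choose
$$K_l=\big\lceil\log_2\big(8B^{K_{<l}+1}/\varepsilon\big)\big\rceil.$$
Each window then contributes at most $\varepsilon/(4B)$, and the recursion gives $K\le(2+\log_2B)^B\log_2(16B/\varepsilon)$. $\square$

## S.4 Factorized summation

A *slot* is a position for a single-site operator. Each observable has $k$ slots, one at each root. Each insertion $j$ has $q$ slots, one at each site of $a_j$. There are $N=rk+qm$ slots in all, and we write $x_s=x_s(\mathbf a)$ for the site at slot $s$.

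### S.4.1 Random tests for coincidences

We use two kinds of random factor, drawn independently of each other and of $g$.

**Phases.** Take independent uniform points on the unit circle. A product of these and their conjugates has mean 1 if each phase occurs as often as its conjugate, and mean 0 otherwise.

**Determinants.** Given two sets $L,L'$ of $d$ slots each, draw an independent uniform vector $\xi_v\in\{\pm1\}^d$ for each site, and put
$$\Delta(L,L')=\frac1{d!}\det[\xi_{x_s}]_{s\in L}\,\det[\xi_{x_s}]_{s\in L'}.$$
Each such factor uses fresh vectors. Expanding the determinants and using the independence of the $d$ coordinates gives the identity below, and Hadamard's inequality gives the bound:
$$\mathbb E\,\Delta(L,L')=\det\big[\mathbb 1(x_s=x_{s'})\big]_{s\in L,\,s'\in L'},\qquad|\Delta(L,L')|\le\frac{d^d}{d!}\le e^d.\tag{6}$$
Moreover, $\Delta(L,L)$ vanishes identically if two slots of $L$ share a site, and has mean 1 otherwise.

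### S.4.2 Summing over forests

Suppose that some slots are designated as *anchors*: the slots of the first observable, together with some insertion slots. For each insertion $j$, suppose we are given a non-anchor slot $\pi(j)$ of $j$, and a set $P_j$ of anchors belonging to the first observable or to insertions before $j$. Define
$$\theta_j(\mathbf a)=\sum_{s\in P_j}\mathbb 1\big(x_s=x_{\pi(j)}\big).$$

**Lemma S.4 (Forest sums).** Let $y_1,\dots,y_m$ be given functions on $\mathcal A$. Let $\mathcal D(\mathbf a)$ be a product of determinants of total size at most $2N$, each of whose columns is a given function of a single $x_s$. Then
$$\sum_{\mathbf a\in\mathcal A^m}\mathcal D(\mathbf a)\prod_{j=1}^my_j(a_j)\,\theta_j(\mathbf a)$$
can be computed in $C^NM$ operations.

*Proof.* For each $d\times d$ determinant, introduce its own exterior generators $e_1,\dots,e_d,e'_1,\dots,e'_d$. Represent its $c$-th column $z$ by $e'_c\wedge\sum_iz_ie_i$. These elements commute, and the top coefficient of the product of all of them is $\mathcal D(\mathbf a)$, up to a fixed sign.

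Absorb each element that depends on $a_j$ into $y_j(a_j)$. Those from observable slots form a constant factor. It now suffices to compute $\sum_{\mathbf a}\prod_jy_j\theta_j$ in a commutative algebra of dimension at most $2^{4N}$, in which a multiplication costs $C^N$.

Expanding $\prod_j\theta_j$ attaches each insertion $j$ to one anchor in $P_j$, which produces a forest. For an anchor $s$, a site $v$ and a set $J$ of later insertions, let $G_s(J,v)$ be the sum of $\prod_{j\in J}y_j(a_j)$ over all terms and all site-matching attachments for $J$ that use only $s$ and anchors within $J$, given $x_s=v$.

We have $G_s(\emptyset,v)=1$. Otherwise $j=\min J$ must attach to $s$, and so
$$G_s(J,v)=\mathbb 1(s\in P_j)\sum_{J_0,\,(J_{s'})}G_s(J_0,v)\sum_{a_j:\ x_{\pi(j)}=v}y_j(a_j)\prod_{s'}G_{s'}(J_{s'},x_{s'}).$$
Here $s'$ ranges over the anchors of $j$, the set $J_{s'}$ consists of the descendants of $s'$, and $J_0$ and the $J_{s'}$ partition $J\setminus\{j\}$.

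The required sum is $\sum\prod_sG_s(J_s,x_s)$, taken over all ways of distributing the insertions among the $k$ root anchors. There are at most $C^N$ choices of $s$, $J$ and a partition. For each choice, one pass through $\mathcal A$ handles every $v$. $\square$

## S.5 Factorized algorithm

Fix a profile with $m\ge1$ and a time vector $\mathbf t$. Expand each $h_{a_j}(t_j)$ in even monomials, and write $h_{a_j,\alpha}(t_j)$ for the coefficient selected by a choice $\alpha$ of letters at the slots.

For monomials $X$ and $A$, the operator $\mathrm i[X,A]$ is $0$ or $-2\mathrm iAX$. Thus $A_1\cdots A_r$ is a linear combination of products $b_{x_1}^{\alpha_1}\cdots b_{x_N}^{\alpha_N}$, in which the slots are ordered as follows: $O_1$, its insertions, $O_2$, its insertions, and so on. We say that $O_i$ *owns* its own slots and those of its insertions.

### S.5.1 Diagrams

A *link* is a pair of slots $s'<s$ at the same site with no slot at that site between them. Let $N'$ be the least power of two with $N'\ge N$. The *interval* of a link is the unique dyadic interval $I\subseteq\{1,\dots,N'\}$ that has $s'$ in its left half and $s$ in its right half. Its *depth* is $1+\log_2(N'/|I|)$.

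The *history* of a slot $s$ is the vector $\beta_s^-\in\mathbb K^r$ whose $i$-th entry is the sum of the letters of the earlier slots at $x_s$ that are owned by $O_i$. Adding $\alpha_s$ to the entry of the owner of $s$ gives $\beta_s^+$. We write $\bar\beta$ for the sum of the entries of $\beta$.

**Definition S.5.** The *diagram* of $(\mathbf a,\alpha)$ records, for each slot $s$, the letter $\alpha_s$, the history $\beta_s^-$, and the intervals $I_s^-$ and $I_s^+$ of the links that arrive at and leave $s$. An absent link is recorded as $\emptyset$. The slot is an *anchor* if $I_s^-=\emptyset$, and *terminal* if $I_s^+=\emptyset$. For each dyadic interval $I$, put
$$L_I^\pm=\{s:\ I_s^\pm=I\text{ and }\bar\beta_s^\pm\text{ is odd}\}.$$
A *candidate* is any list of data $(\alpha_s,\beta_s^-,I_s^-,I_s^+)_s$ such that:

1. the observables have their prescribed letters, and every insertion is even;
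2. $s$ lies in the right half of $I_s^-$ and in the left half of $I_s^+$, when these are present;
3. anchors have history zero, every slot of $O_1$ is an anchor, and no slot of $O_2,\dots,O_r$ is;
4. every insertion has a slot that is not an anchor;
5. $|L_I^+|=|L_I^-|$ for every $I$.

The diagram of $(\mathbf a,\alpha)$ is a candidate exactly when $\mathbf a$ is connected. Its links define bijections $\sigma_I:L_I^+\to L_I^-$, whose signs we take with respect to the order of the slots. For qubits these sets are empty.

**Lemma S.6 (Diagram summation formula).** For each candidate $D$ there is a number $c(D)$, of modulus at most $2^m$ and computable in time polynomial in $N$, such that for connected $\mathbf a$,
$$\Psi_{\mathbf a}(\mathbf t)=\sum_\alpha c(D)\prod_jh_{a_j,\alpha}(t_j)\prod_{s\text{ terminal}}\rho_{x_s}(\bar\beta_s^+)\prod_I\operatorname{sgn}\sigma_I,$$
where $D$ is the diagram of $(\mathbf a,\alpha)$.

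*Proof.* An even monomial commutes with all operators on other sites. Whether an insertion commutes with the current $A_i$ therefore depends only on its letters and on the $i$-th entries of its histories. So $D$ determines the commutator factors, each of which is $0$ or $-2\mathrm i$.

Next, sort the product $b_{x_1}^{\alpha_1}\cdots b_{x_N}^{\alpha_N}$ by site, keeping the order within each site. This produces a sign $\varsigma$. Multiplying within a site produces one phase per slot, determined by $\bar\beta_s^-$ and $\alpha_s$. Equation (3) then gives the terminal factors.

It remains to find $\varsigma$. We may assume that $\bar\beta_s^+$ is even at every terminal slot, since otherwise both sides vanish. Call a link odd if $\bar\beta_s^-$ is odd at its right end $s$. Give each odd link a symbol, where distinct symbols anticommute and each squares to 1.

Replace each slot by the symbol of its arriving link followed by that of its leaving link, omitting links that are absent or even. The replacement has the same parity as $\alpha_s$, so sorting produces the same sign as before. The product at each site is now 1. Hence $\varsigma$ equals the unsorted word of symbols.

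If the symbols occupy positions $(l_1<r_1),(l_2<r_2),\dots$ in this word, then the word equals the sign of the permutation $(l_1,r_1,l_2,r_2,\dots)$. For each $I$, the diagram determines the positions of the left ends and of the right ends of the odd links with interval $I$, and $\sigma_I$ matches them. Thus $\varsigma$ is $\prod_I\operatorname{sgn}\sigma_I$ times the sign obtained when every $\sigma_I$ preserves order.

Let $c(D)$ be the product of this last sign, the phases and the commutator factors. This recipe makes sense for every candidate. $\square$

### S.5.2 Discarding crowded sequences

Define the *crowding* $\chi(\mathbf a)$ to be the product of the depths of all the links of $\mathbf a$.

**Lemma S.7.** For $Q\ge1$, the family of connected sequences with $\chi(\mathbf a)>Q$ has mass at most $C^mQ^{-1/q}$.

*Proof.* Fix a connected set $S$ with $|S|\le2m$. We bound $\sum_{\mathbf a\in S^m}\chi(\mathbf a)^{1/q}$ by choosing the terms one at a time. Links that arrive at observable slots contribute at most $(\log_24N)^{rk}\le C^m$.

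Suppose that $a_1,\dots,a_{j-1}$ have been chosen. For each site $v$ already used, let $\delta_v$ be the distance from its latest slot to the first slot of insertion $j$, and put $z_v=\frac12\ln(2N/\delta_v)$. For unused sites put $z_v=0$. A link arriving at site $v$ in insertion $j$ has depth at most $1+3z_v$.

The $\delta_v$ are distinct integers in $[1,N]$. Using the AM–GM inequality and then $xz\le x\ln x+e^z$,
$$\begin{aligned}\sum_{a\in S}\prod_{v\in a}(1+3z_v)^{1/q}&\le\sum_v\deg(v)(1+3z_v)\\&\le2N+3\Gamma(S)+3\sum_{\delta=1}^N\sqrt{2N/\delta}\ \le\ 11N+3\Gamma(S).\end{aligned}$$
The last expression also bounds the number of choices for each entry of a second sequence $\mathbf a'\in S^m$. Since $x^{2m}\le(2m)!\,e^x$, the mass is at most
$$C^mQ^{-1/q}\sum_Sw(S)\frac{(11N+3\Gamma(S))^{2m}}{(2m)!}\le C^mQ^{-1/q}(3q)^{2m}e^{11N/(3q)}\sum_Sw(S)\,e^{\Gamma(S)/q}.$$
Now apply Lemma S.1 and $N\le Cm$. $\square$

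### S.5.3 Description of the estimator

Let $\mathcal C_Q$ be the set of candidates in which the depths of the $I_s^-$ have product at most $Q$, and likewise for the $I_s^+$. A slot lies in at most one interval of each depth, and $1+\sum_dd^{-2}<3$. Weighting each choice by the inverse square of its product of depths shows that there are at most $3^NQ^2$ choices for the $I_s^-$. The same holds for the $I_s^+$. Hence $\mathcal C_Q$ has size at most $C^mQ^4$ and can be listed in time $C^mQ^4$.

For $D\in\mathcal C_Q$, let $L$ be its set of anchors. Let $\pi(j)$ be the first non-anchor slot of insertion $j$, and let $P_j$ consist of all anchors before insertion $j$. Draw a phase $\zeta_{v,I,\beta}$ for each site, dyadic interval and history, and set $\zeta_{v,\emptyset,\beta}=1$. Define
$$X_D(\mathbf a)=\Delta(L,L)\prod_I\Delta(L_I^+,L_I^-)\prod_s\zeta_{x_s,I_s^+,\beta_s^+}\,\overline{\zeta_{x_s,I_s^-,\beta_s^-}}\ \prod_j\theta_j(\mathbf a),$$
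$$Y=\sum_{D\in\mathcal C_Q}c(D)\sum_{\mathbf a\in\mathcal A^m}g_{\mathbf a}\,X_D(\mathbf a)\prod_jh_{a_j,\alpha}(t_j)\prod_{s\text{ terminal}}\rho_{x_s}(\bar\beta_s^+).$$

**Proposition S.8.** The estimator $Y$ can be computed in time $C^mQ^4M$, and satisfies
$$\mathbb E[Y\mid g]=\sum_{\mathbf a\text{ connected},\ \chi(\mathbf a)\le Q}g_{\mathbf a}\Psi_{\mathbf a}(\mathbf t),\qquad\|Y\|_2\le C^mQ^4\,m!.$$

*Proof.* **Runtime.** We have $|L|+\sum_I|L_I^-|\le N$, so the determinants have total size at most $2N$. Apart from these and the $\theta_j$, every factor depends on at most one $a_j$. Apply Lemma S.4 to each $D$.

**Mean.** Suppose that $\mathbb EX_D(\mathbf a)\ne0$. Then the anchors have distinct sites. Also, at each site, the leaving labels $(I_s^+,\beta_s^+)$ can be matched bijectively to equal arriving labels $(I_s^-,\beta_s^-)$.

By condition 2 of Definition S.5, each match points forward. The slots at a site are therefore partitioned into increasing chains, each of which starts at an anchor. A site has at most one anchor, so there is a single chain, and it visits the slots of that site in order.

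It follows that the recorded intervals are the true intervals of the links. By induction along each chain, the recorded histories are also the true ones. So $D$ is the diagram of $(\mathbf a,\alpha)$.

Conversely, suppose that $D$ is this diagram. Then the phases cancel, every $\theta_j$ equals 1, and $\mathbb E\Delta(L,L)=1$. At most one link at each site crosses the midpoint of a given interval $I$, so (6) gives $\mathbb E\Delta(L_I^+,L_I^-)=\operatorname{sgn}\sigma_I$. The diagram lies in $\mathcal C_Q$ exactly when $\mathbf a$ is connected and $\chi(\mathbf a)\le Q$. Lemma S.6 now gives the mean.

**Norm.** Condition on the phases and vectors. If $X_D(\mathbf a)\ne0$, then the anchors have distinct sites, so every $\theta_j$ equals 1 and $\mathbf a$ is connected. In that case $|X_D(\mathbf a)|\le e^N$ by (6). Thus $Y$ is a sum of $g_{\mathbf a}$ over connected sequences, with coefficients that are independent of $g$ and bounded by $C^mQ^4$. Apply Proposition S.2 with $\lambda=0$, together with (4). $\square$

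*Proof of Theorem 5.1.* Take the cutoffs of Proposition S.3. There are at most $2^K$ retained profiles. For each nonzero one, draw $\mathbf t$ uniformly from $\Omega_{\mathbf m}$ and compute $\operatorname{vol}(\Omega_{\mathbf m})\,Y$, omitting profiles of volume zero. Let $Z$ be the sum of these numbers and $\operatorname{Tr}[\rho O_1\cdots O_r]$.

By Proposition S.2 and Lemma S.7, the sequences with crowding above $Q$ contribute norm at most $C^m\,m!\,Q^{-1/(4q)}$ to each integrand of $\widetilde F$. Combining this with Proposition S.8 and (5), there is a constant $C_1\ge 1$ such that $Z$ takes time $C_1^KQ^4M$ to compute and
$$\big\|\mathbb E[Z\mid g]-\widetilde F\big\|_2\le C_1^KQ^{-1/(4q)},\qquad\|Z\|_2\le C_1^KQ^4.$$

Set $Q=(4C_1^K/\varepsilon)^{4q}$. Let $\widehat F$ be the average of $\lceil4C_1^{2K}Q^8/\varepsilon^2\rceil$ copies of $Z$ that are independent given $g$. The truncation, crowding and averaging errors have norms at most $\varepsilon/4$, $\varepsilon/4$ and $\varepsilon/2$ respectively, so $\|\widehat F-F\|_2\le\varepsilon$. Since $K\le C\log(1/\varepsilon)$, the runtime is $O(M\varepsilon^{-C})$. $\square$

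## S.6 Multilevel algorithm

### S.6.1 Layered sequences

For the circuit (2), let $E_l=V_{l+1}\cdots V_p$, $H_l=E_l^\dagger HE_l$ and $O'=E_0^\dagger OE_0$. Then $O'=\bigotimes_vO'_v$, where $O'_v=I$ outside $R$, and
$$U^\dagger OU=e^{\mathrm i\gamma_p\operatorname{ad}H_p}\cdots e^{\mathrm i\gamma_1\operatorname{ad}H_1}(O').$$
Expanding the exponentials gives $\operatorname{Tr}[\rho U^\dagger OU]=\sum_{m\ge0}F_m$ for every $g$, where $F_m$ has degree $m$ in $g$. A profile with $m_l$ insertions in layer $l$ has coefficient $\prod_l(\mathrm i\gamma_l)^{m_l}/m_l!$. The moduli of these coefficients sum to at most $(pT)^m/m!$.

The terms of $H_l$ commute, so any insertion can be moved to the front of its layer. A sequence therefore contributes only if it is *layered*, meaning that every term contains a root or shares a site with a term in a strictly lower layer. Layered sequences are connected.

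**Lemma S.9.** For every $\eta>0$ there is a constant $C_\eta$ such that, for every profile with $m\geq 1$, the layered sequences have mass at most $C_\eta\eta^{2m}$.

*Proof.* Say that a set $S$ of terms has radius at most $j$ from a set $R'$ of sites if each of its terms ends a chain of at most $j$ successively overlapping terms of $S$, the first of which meets $R'$.

Let $z=e^{1/\eta}$, $y_0=1$ and $y_{j+1}=\exp(\Lambda zy_j^q)$. We claim that the sum of $z^{|S|}w(S)$ over these sets is at most $y_j^{|R'|}$. For $j=0$, only the empty set occurs.

For radius $j+1$, let $S'$ consist of the terms of $S$ that meet $R'$. The remaining terms have radius at most $j$ from the at most $q|S'|$ sites of $S'$. By induction the sum is at most
$$\sum_{S'}\prod_{a\in S'}zw_ay_j^q\le\exp\big(|R'|\Lambda zy_j^q\big),$$
which proves the claim.

The union of two layered sequences has radius at most $p$ from $R$. Since $|S|^{2m}/(2m)!\le\eta^{2m}z^{|S|}$, the mass is at most $\eta^{2m}y_p^k$. $\square$

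### S.6.2 Description of the estimator

**Proposition S.10.** For $m\ge1$ there is an estimator $Y_m$, computable in time $C^mM$, with $\mathbb E[Y_m\mid g]=F_m$. For every $\eta>0$ there is a constant $C_\eta$ such that $\|Y_m\|_2\le C_\eta\eta^m$ for all $m$.

*Proof.* Fix a profile. Expand each commutator into a left and a right multiplication, and expand each $h_a$ in the letters $I$ and $Z$. Call an insertion slot *old* if its site is a root or occurs in a lower layer, and *fresh* otherwise. Its *type* consists of its layer, side, letter and age, so there are at most $8p$ types.

The trace now factorizes over sites. Writing $Z_{v,l}=E_l^\dagger Z_vE_l$, the factor at $v$ is the expectation in $\rho$ of
$$Z_{v,p}^{n_p}\cdots Z_{v,1}^{n_1}\;O'_v\;Z_{v,1}^{n'_1}\cdots Z_{v,p}^{n'_p},$$
where $n_l$ and $n'_l$ count the left and right slots at $v$ in layer $l$ with letter $Z$. This factor is a function $\phi_v(\mathbf n)$ of the vector $\mathbf n$ of type counts at $v$, and has modulus at most 1.

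In this proof, a *candidate* specifies:

- a side for each insertion;
- a letter and an age for each insertion slot, with at least one old slot in every insertion;
- a set $L$ of anchors, consisting of the root slots and some fresh slots;
- a vector $\mathbf n_s$ of type counts for each anchor $s$, with total count $qm$ over all anchors.

Roots are assigned to layer 0. For an anchor in layer $l$, we require $\mathbf n_s$ to count only fresh types of layer $l$ and old types of higher layers. For a non-root anchor, we require its number $f_s$ of fresh slots to be positive. For a root we set $f_s=1$. The vectors $\mathbf n_s$ distribute $qm$ among at most $8pN$ cells, so there are at most $C^m$ candidates.

Let $\pi(j)$ be the first old slot of insertion $j$, and let $P_j$ consist of the anchors in strictly lower layers. Draw a phase $\zeta_{v,\tau}$ for each site $v$ and type $\tau$. For each candidate, replace the product of site factors by
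$$\Delta(L,L)\ \prod_j\theta_j(\mathbf a)\prod_{\text{insertion slots }s}\zeta_{x_s,\operatorname{type}(s)}\ \prod_{s\in L}\Big(\frac{\phi_{x_s}(\mathbf n_s)}{f_s}\prod_\tau\overline{\zeta_{x_s,\tau}}^{\,\mathbf n_s(\tau)}\Big).\tag{7}$$
Let $Y_m$ be the resulting sum over profiles, candidates and all $\mathbf a\in\mathcal A^m$. The profile coefficients, commutator signs, letter coefficients and factors $g_{\mathbf a}$ are kept as they were. Lemma S.4 gives the runtime.

The mean of (7) vanishes unless the anchors have distinct sites and the type counts at every site equal those of its anchor, or are zero if it has none. In that case the specified ages are the true ones, $\mathbf a$ is layered, and every $\theta_j$ equals 1.

For a layered sequence with given sides and letters, these candidates correspond exactly to the choices of one fresh slot as the anchor at each non-root site that is used. There are $\prod_sf_s$ such choices, which cancels the denominators in (7). Hence $\mathbb E[Y_m\mid g]=F_m$.

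Finally, condition on the phases and vectors. If (7) is nonzero, then every $\theta_j$ equals 1, so $\mathbf a$ is layered and (7) has modulus at most $e^N$. Proposition S.2 and Lemma S.9 give
$$\|Y_m\|_2\le\frac{(pT)^m}{m!}\,C^m\,m!\,\big(C_\eta\eta^{2m}\big)^{1/4}.$$
Here $C$ does not depend on $\eta$, and $\eta$ is arbitrary, so the stated bound follows. $\square$

*Proof of Theorem 5.2.* Let $C_2^mM$ bound the cost of $Y_m$, with $C_2\geq 1$. Put
$$b=2C_2,\qquad\eta=(4b)^{-1/2},\qquad K=\lfloor\log_b\varepsilon^{-2}\rfloor.$$
Compute $F_0$ exactly. For each $1\le m\le K$, add the average of $\lceil\varepsilon^{-2}b^{-m}\rceil$ copies of $Y_m$, all independent given $g$. The cost is
$$O(M)+\sum_{m=1}^K2\varepsilon^{-2}b^{-m}C_2^mM=O(M/\varepsilon^2).$$

The averaging contributes mean squared error at most
$$\sum_{m\ge1}C_\eta^2\eta^{2m}b^m\varepsilon^2\le C_\eta^2\varepsilon^2.$$
By Jensen's inequality $\|F_m\|_2\le\|Y_m\|_2$, so the omitted orders have norm at most
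$$\sum_{m>K}C_\eta2^{-m}b^{-m/2}\le C_\eta\varepsilon.$$
The total mean squared error is therefore at most $2C_\eta^2\varepsilon^2$. Dividing $\varepsilon$ by a constant completes the proof. $\square$
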